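\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D_N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\xl}{x_{\mathrm{lin}}}
\newcommand{\Rw}{R_{\mathrm{white}}}
\newcommand{\Rb}{R_{\mathrm{Bayes}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{How Much Physics Does PnP Need?\\ Sharp Recovery Thresholds for All MMSE and NN Denoisers}
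\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolf, Fadili, Guo and He inferred from upper bounds that a Plug-and-Play (PnP) denoiser has to depend on the forward model. We prove such a statement for all denoisers and all reconstruction algorithms, and determine how much the denoiser must be told. The prior is the empirical measure of $N$ Gaussian vectors in $\R^n$, the forward operator has an arbitrary distribution with bounded norm, and the denoiser reads $b$ bits. Up to $O_\eps(n)$ in $b$ and $\eps n$ in $\log N$, nothing beats one PnP step with a Gaussian MMSE denoiser whose covariance is selected from a list of $2^b$ matrices. Beyond the resulting threshold, MMSE denoisers for arbitrary training degradations need exponentially many calls to improve on Tikhonov regularization. The same threshold holds for arbitrary neural networks when $b$ counts the input of all calls. For randomly oriented operators, white Gaussian training noise is optimal whenever $b=o(n^2)$, and closing a linear gap to the Bayes threshold takes $\Theta(n^2)$ bits. No complexity assumption is used.
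\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Problem statement and literature overview}
We want to recover a random vector $X\in\R^n$ from
\begin{equation}\label{eq:model}
Y=AX+E,
\end{equation}
where $A\in\R^{m\times n}$ is known and $E$ is nondegenerate centered Gaussian noise. After whitening, $E\sim\cN(0,I_m)$, so that $A$ describes the whole forward model. A PnP method accesses the prior of $X$ only through a denoiser $D$, for instance by iterating
\begin{equation}\label{eq:pnp}
x_{k+1}=D\big(x_k+\gamma B(Y-Ax_k)\big),\qquad \gamma>0,\quad B\in\R^{n\times m}.
\end{equation}

\subsubsection{Physics-agnostic approach}
The appeal of PnP \cite{VBW} is that one denoiser is trained once and reused for every $A$. It is usually trained on white Gaussian noise, but networks trained to undo other degradations are also used \cite{HDMK}.

\subsubsection{Physics-aware approach}
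Other methods adapt the learned component to $A$, through its architecture \cite{RAM} or its training noise \cite{EPS,NDPW}. Wolf, Fadili, Guo and He \cite{WFGH} bound the error of \eqref{eq:pnp} when $D$ is a neural network (NN) or the empirical minimum mean square error (MMSE) denoiser for Gaussian noise of covariance $\Sigma$. Their Wasserstein bound contains the Bures distance between $\Sigma$ and $\gamma^2BB^\top$, and they conclude that $D$ must depend on $A$.

An upper bound for one iteration leaves this conclusion open. A different algorithm, training noise or network might make up for the mismatch. We therefore ask whether \emph{any} denoiser can serve all forward models and, if not, how much it has to know about them.

\subsection{Contributions}
A denoiser learns about $A$ only through its input: the image, a noise level, side information, or the choice of one among several trained models. We measure all of this by the number $b$ of input bits. An ordinary denoiser reads $n+1$ numbers, whereas a general operator has of order $n^2$ entries. For the empirical prior of $N$ Gaussian vectors, we determine the largest $N$ at which recovery is possible for each $b$.
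\begin{itemize}
\item Every MMSE denoiser with $b$ input bits, for whatever degradations it was built, is dominated by a list of $2^{b+O(n)}$ Gaussian noise covariances. If subexponentially many calls to it improve on Tikhonov regularization for some $A$, then one step of \eqref{eq:pnp} with a covariance from the list recovers $X$, at almost the same value of $\log N$ (Theorems~\ref{thm:one} and~\ref{thm:mmse}).
\item The same threshold holds for arbitrary networks, including recurrent and unrolled ones, when $b$ is their total input (Theorem~\ref{thm:nn}). For every distribution of $A$, designing an optimal denoiser thus reduces to quantizing the matrix $(I_n+A^\top A)^{-1}$ in Kullback--Leibler divergence (Corollary~\ref{cor:main}).
\item For randomly oriented operators, the threshold without physics is given by the arithmetic mean of the eigenvalues of this matrix, and the Bayes threshold by their geometric mean. Between the two, $\Theta(n^2)$ bits are necessary and sufficient (Theorem~\ref{thm:haar}).
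\end{itemize}

\subsection{Relation to prior work}
The closest negative results concern posterior sampling with the white-noise denoiser. Gupta et al.\ \cite{GJPPX} prove intractability from one-way functions, and Bruna and Han \cite{BH} from the hardness of Ising models. These results are conditional and do not quantify the information a denoiser needs. Thaker et al.\ \cite{TMV} separate isotropic from anisotropic approximations within one guidance scheme. Xun and Price \cite{XP} prove polynomial query lower bounds for sampling the prior. Like them, we hide a random set of points and compare with an oracle whose answers are uninformative. We are not aware of an earlier lower bound that covers all denoisers.

Theorem~\ref{thm:one} is the classical random coding argument for mismatched decoding \cite{MKLS,Lap}, included to show that the converse is sharp. The matched threshold is also known as the collapse transition of empirical denoisers \cite{BBBM,HKG}. Our contribution is the converse. Theorem~\ref{thm:nn} is a lower bound on asymmetric communication in the sense of \cite{MNSW}; see \cite{PTW} for geometric lower bounds on near neighbor search in a fixed metric.

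Section~\ref{sec:prop} borrows several ideas. Lemma~\ref{lem:pin} combines conditioning on a few observations, or pinning \cite{Mon}, with the rotation of two copies \cite{GN} and the Hermite analysis of almost additive scores due to Brown and Barron \cite{Bar}. Proposition~\ref{prop:cover} uses the Wasserstein continuity of entropy \cite{PW}, and its form is modeled on container theorems \cite{BMS,ST}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order on symmetric matrices. The density of $\cN(0,S)$ is $\phi(\cdot;S)$, and $\nu=\cN(0,I_n)$. Differential entropy, relative entropy and the quadratic Wasserstein distance are $h$, $\KL$ and $\mathcal W_2$. Logarithms are natural unless a base is shown.

\section{The MMSE denoiser}
Let $\cD=(x^1,\dots,x^N)$ be a training set and $\mu^N$ its empirical measure. The denoiser studied in \cite{WFGH} is
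\begin{equation}\label{eq:gauss}
\widehat D_\Sigma(z)=\frac{\sum_i x^i\phi(z-x^i;\Sigma)}{\sum_i\phi(z-x^i;\Sigma)}.
\end{equation}
We allow any likelihood in place of the Gaussian one.

\begin{definition}\label{def:mmse}
An \emph{MMSE denoiser with $b$ input bits} is a family of at most $2^b$ Borel functions $\ell_j:\R^n\to[0,\infty)$, chosen before $\cD$ is drawn. The posterior for input $j$ is
\[
\mu_j=\frac{\sum_i\ell_j(x^i)\delta_{x^i}}{\sum_i\ell_j(x^i)},
\]
with $\mu_j=\delta_0$ if the denominator vanishes. A \emph{call at precision $\eta$} with input $j$ returns the mean of $\mu_j$ plus fresh $\cN(0,\eta^2I_n)$ noise, together with a fresh exact sample from $\mu_j$.
\end{definition}

The input $j$ specifies a degradation and a degraded observation, and $\ell_j$ is the corresponding likelihood. The degradations may be non-Gaussian, nonlinear or signal dependent. The exact sample only strengthens the lower bounds, and our algorithms ignore it. Some limit on precision is needed in this generality, since one real number can encode the whole operator or training set. We will allow exponentially small $\eta$.

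Fix $\Lambda\ge1$ and set
\[
a=\frac1{1+\Lambda},\qquad \cS=\{S: aI_n\preceq S\preceq I_n\}.
\]
To $S\in\cS$ with $S\prec I_n$ we associate the noise covariance $\Sigma_S=(S^{-1}-I_n)^{-1}$. A \emph{library} $\cL$ is a finite set of such matrices $S$. For $C,S\in\cS$ define the \emph{rate}
\begin{equation}\label{eq:rate}
\begin{split}
R(C,S)&=\tfrac12\big(n-\log\det S-\tr(S^{-1}C)\big)\\
&=-\tfrac12\log\det C-\KL\big(\cN(0,C)\,\|\,\cN(0,S)\big),
\end{split}
\end{equation}
and let $R(C,\cL)=\max_{S\in\cL}R(C,S)$, with $\max\emptyset=-\infty$. Note that $R(C,S)\le\Lambda n/2$.

\section{Main results}
\subsection{Main assumptions}
The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The points $x^i$ are independent with law $\nu$, and $\log N\le\Lambda n$. The signal $X$ is a uniformly chosen one of them.
\item $\|A\|^2\le\Lambda$. The operator may be fixed or random, and $A$, $E$ and $(\cD,X)$ are independent.
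\item An \emph{algorithm} knows $A$, $Y$, $N$ and the design of the denoiser. It may be adaptive and randomized and has unlimited computing power. It accesses $\cD$ only by calling the denoiser.
\end{enumerate}
Under (A1) the prior is $\mu^N$, so the empirical denoisers are exact and there is no sampling error. Assumption (A2) bounds the signal-to-noise ratio and requires no injectivity. Assumption (A3) covers \eqref{eq:pnp}, other splitting schemes and diffusion-based solvers. Probabilities include the draw of $\cD$.

The Tikhonov estimate and its error covariance are
\[
\xl=C_AA^\top Y,\qquad C_A=(I_n+A^\top A)^{-1}\in\cS.
\]
Since $X\sim\nu$ once $\cD$ is averaged out,
\begin{equation}\label{eq:post}
X\mid(A,Y)\sim\cN(\xl,C_A),\qquad \xl\mid A\sim\cN(0,I_n-C_A).
\end{equation}
Thus $\xl$, which uses no denoiser, has squared error close to $\tr C_A\ge an$. Fix $\eps\in(0,a/2]$. We say that an output $\widehat x$ \emph{improves on Tikhonov} if
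\[
\|\widehat x-X\|^2\le\tr C_A-\eps n.
\]
Each statement in this section holds for some constants $c,K>0$ and all $n\ge n_0$, where $c$, $K$ and $n_0$ depend only on $\Lambda$ and $\eps$.

\subsection{Recovery thresholds for PnP with the MMSE}
\subsubsection{Recovery in one step}
\begin{theorem}\label{thm:one}
There is a set $\cU\subset\R^n$ with $|\cU|\le2^{Kn}$ and the following property. Fix $A$ and $S\in\cS$ with $S\prec I_n$ and
\[
\log N\le R(C_A,S)-\eps n.
\]
Let $u$ be either $\xl$ or its nearest point in $\cU$. With probability at least $1-e^{-cn}$,
\[
\big\|\widehat D_{\Sigma_S}\big((I_n+\Sigma_S)u\big)-X\big\|\le e^{-cn}.
\]
\end{theorem}

For $u=\xl$ this is one step of \eqref{eq:pnp} with $x_0=0$, $\gamma=1$ and $B=(I_n+\Sigma_S)C_AA^\top$. If $A$ is injective and $S=C_A$, then $B=A^+$ and $\Sigma_S=BB^\top$, which is the matching rule of \cite{WFGH}. The rounded version turns a library $\cL$ into an MMSE denoiser with inputs $(S,u)$, hence with $\log_2|\cL|+Kn$ bits.

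\subsubsection{A converse for all degradations}
\begin{theorem}\label{thm:mmse}
For every $N$ and every MMSE denoiser with $b\le e^{cn}$ input bits, there is a library $\cL$ with $|\cL|\le2^{b+Kn}$ and the following property. For every fixed $A$ with
\begin{equation}\label{eq:above}
\log N\ge R(C_A,\cL)+\eps n,
\end{equation}
every algorithm making at most $e^{cn}$ calls at precision $\eta\ge e^{-cn}$ improves on Tikhonov with probability at most $e^{-cn}$.
\end{theorem}

The library depends on neither the operator, the algorithm nor the training set.

\subsection{Recovery thresholds for PnP with a neural network denoiser}
A trained network need not be a posterior mean, and away from its training distribution it may behave arbitrarily. We therefore assume nothing about its size, regularity or training.

\begin{definition}
A \emph{network} answers each call of $b$ bits with $b'$ bits. The answer is an arbitrary measurable function of $\cD$, of all calls so far and of independent randomness.
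\end{definition}

The network may be tailored to the distribution of $A$. For such a distribution, put
\[
\Pi(b,r)=\sup_{|\cL|\le2^b}\P\big(R(C_A,\cL)>r\big).
\]

\begin{theorem}\label{thm:nn}
Let $A$ have any distribution. An algorithm that makes $Q$ calls to a network, with $Qb\le e^{cn}$ and $Qb'\le e^{cn}$, improves on Tikhonov with probability at most
\[
\Pi(Qb+Kn,\ \log N-\eps n)+e^{-cn}.
\]
\end{theorem}

Together, the three theorems give the following characterization.

\begin{corollary}\label{cor:main}
Let $A$ have any distribution and let $b\le e^{cn}$ be an integer. Let $P^\star$ be the supremum of the probability of improving on Tikhonov over all algorithms and either
\begin{enumerate}[label=(\roman*)]
\item all MMSE denoisers with $b$ bits per call, called at most $e^{cn}$ times at precision $e^{-cn}$, or
\item all networks with at most $b$ input bits and $e^{cn}$ output bits in total.
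\end{enumerate}
In both cases,
\[
\Pi(b-Kn,\ \log N+\eps n)-e^{-cn}\le P^\star\le\Pi(b+Kn,\ \log N-\eps n)+e^{-cn}.
\]
The lower bound needs only one call to a denoiser of the form \eqref{eq:gauss}.
\end{corollary}

The Gaussian denoisers of \cite{WFGH} are therefore optimal at every budget $b\gg n$. By \eqref{eq:rate}, the cost of a mismatched covariance is a Kullback--Leibler divergence, subtracted from the admissible value of $\log N$.

\subsection{The amount of physics required}
Let $w$ divide $n$, let $A_0$ be a fixed matrix with $w$ columns, and let
\begin{equation}\label{eq:haar}
A=\operatorname{diag}(A_0U_1,\dots,A_0U_{n/w}),
\end{equation}
where the $U_i$ are independent and Haar distributed on $SO(w)$. For $w=n$ this is a randomly oriented operator with arbitrary singular values. For small $w$ it acts on patches. The quantities
\[
\Rw=-\frac n2\log\frac{\tr C_A}{n},\qquad \Rb=-\frac12\log\det C_A
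\]
are deterministic, and $\Rb$ is the mutual information of $X$ and $Y$ given $A$. By the inequality of arithmetic and geometric means, $\Rw\le\Rb$, with equality exactly when $A^\top A$ is a multiple of the identity.

\begin{theorem}\label{thm:haar}
Let $A$ be given by \eqref{eq:haar} with $w\ge K$.
\begin{enumerate}[label=(\roman*)]
\item If $\log N\le\Rw-\eps n$, one call to a white-noise denoiser recovers $X$ as in Theorem~\ref{thm:one}.
\item If $\log N\ge\Rw+\eps n$, the probability of improving on Tikhonov is at most $e^{-cn}$ for
\begin{itemize}
\item every MMSE denoiser with $b\le cnw$, called at most $e^{cn}$ times at precision $\eta\ge e^{-cn}$;
\item every network with $Qb\le cnw$ and $Qb'\le e^{cn}$.
\end{itemize}
\item If $\log N\le\Rb-\eps n$, one call to a Gaussian MMSE denoiser with $Knw$ input bits recovers $X$ as in Theorem~\ref{thm:one}.
\end{enumerate}
\end{theorem}

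\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Take $w=n$ and $\log N$ in both ranges (ii) and (iii). One physics-aware call recovers $X$. An MMSE denoiser that reads an image and a noise level needs exponentially many calls, even with $cn/2$ bits per number. An unrolled network that sees $A^\top Y$ and requests products with $A^\top A$, at $p$ bits per entry, needs at least $cn/p-1$ products.
\item Take $w=n$ and $A_0=\sqrt\Lambda\,(I_m\ \ 0)$. Then $\Rb=\frac m2\log(1+\Lambda)$, whereas $\Rw\le\frac n2\log\frac n{n-m}$. For $N=2^n$, any fixed ratio $m/n>2/\log_2(1+\Lambda)$ suffices with $O(n^2)$ bits. With $o(n^2)$ bits, every fixed ratio $m/n<3/4$ fails, however large the constant $\Lambda$ is.
\item Families such as inpainting masks can be described with $O(n)$ bits. They fit into an input of the size of an image, so no obstruction of this kind holds for them.
\end{enumerate}
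\end{remark}

\section{Properties of Gaussian posteriors}\label{sec:prop}
We will see that an input to a denoiser singles out a set $T$ with $\nu(T)\approx1/N$, and helps only if $X\in T$. This set can have any shape. The aim of this section is to show that the posteriors \eqref{eq:post} which give it non-negligible mass are all served by one library of size $2^{O(n)}$.

\subsection{Standard inequalities}
Let $\xi\sim\cN(0,\Gamma)$ with $\Gamma\preceq I_n$. By \cite[Lemma~1]{LM},
\begin{equation}\label{eq:conc}
\P\big(\big|\|\xi\|^2-\tr\Gamma\big|\ge tn\big)\le2e^{-t^2n/16}\qquad(0<t\le1).
\end{equation}
Anderson's inequality \cite{And} states that $\P(\|\xi-v\|\le r)\le\P(\|\xi\|\le r)$ for all $v$ and $r$. Hence, if \eqref{eq:post} holds and $\widehat x$ is independent of $X$ given $(A,Y)$, then
\begin{equation}\label{eq:blind}
\P(\widehat x\text{ improves on Tikhonov})\le2e^{-\eps^2n/16}.
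\end{equation}
If $q$ is a Gaussian density with covariance at most $I_n$, the inequalities of Talagrand \cite{Tal} and Gross \cite{Gro} give
\begin{equation}\label{eq:lsi}
\mathcal W_2(p,q)^2\le2\KL(p\|q),\qquad 2\KL(p\|q)\le\int\|\nabla\log(p/q)\|^2\,p.
\end{equation}
The first holds for every density $p$, and the second for smooth positive ones. Finally, a subset of the unit ball of a $d$-dimensional normed space contains a $\theta$-net of itself with at most $(1+2/\theta)^d$ points.

\subsection{Gaussian approximation of mixtures}
\begin{lemma}\label{lem:pin}
Let $C$ be a random matrix with finitely many values in $\cS$, and put $s=a/2$. Given $C$, let $\xi\sim\cN(0,C)$ and $W_1,W_2,\ldots\sim\cN(0,C-sI_n)$ be independent. Let $\cF_k=\sigma(W_1,\dots,W_k)$ and $S_k=\E[C\mid\cF_k]$. For every integer $k_0\ge1$ there is $k\le k_0$ with
\[
\E\big[-\log\phi(\xi;S_k)\big]\le h(\xi)+\frac{213\,n}{a^2k_0}.
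\]
\end{lemma}

\begin{proof}
Let $p_k$ be the conditional density of $\xi$ given $\cF_k$, and let $\rho_k=-\nabla\log p_k$. Since $p_k$ is a finite mixture of centered Gaussians, $\rho_k$ is odd, has linear growth and satisfies
\[
\rho_k(\xi)=\E[C^{-1}\xi\mid\xi,\cF_k].
\]
This is a martingale in $k$ with second moment at most $\E\tr C^{-1}\le n/a$. Its increments are orthogonal, so some $k\in\{0,\dots,k_0-1\}$ satisfies
\[
\Delta:=\E\|\rho_{k+1}(\xi)-\rho_k(\xi)\|^2\le\frac n{ak_0}.
\]
We write $\rho=\rho_k$ and prove the claim for the index $k+1$.

\emph{Step 1: $\rho$ is almost additive.} Let $Z\sim\nu$ be independent of everything else, and put $\xi'=W_{k+1}+\sqrt sZ$. Given $C$ and $\cF_k$, the vectors $\xi$ and $\xi'$ are independent with law $\cN(0,C)$. Let $G=\E[C^{-1}\mid\xi,\xi',\cF_k]$. By the tower property,
\[
G\xi-\rho(\xi)=\E[\rho_{k+1}(\xi)-\rho_k(\xi)\mid\xi,\xi',\cF_k],
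\]
so $\E\|G\xi-\rho(\xi)\|^2\le\Delta$. By Bayes' formula, $G$ depends on $(\xi,\xi')$ only through $\xi\xi^\top+\xi'\xi'^\top$. Replacing $(\xi,\xi')$ by $(\xi',\xi)$ or by $(\xi+\xi',\xi-\xi')/\sqrt2$ therefore preserves $G$. It also preserves the conditional law of the pair given $\cF_k$. Hence $\E\|G\zeta-\rho(\zeta)\|^2\le\Delta$ also for $\zeta=\xi'$ and $\zeta=(\xi+\xi')/\sqrt2$. The triangle inequality gives
\begin{equation}\label{eq:add}
\E\Big\|\rho\Big(\frac{\xi+\xi'}{\sqrt2}\Big)-\frac{\rho(\xi)+\rho(\xi')}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2\Delta.
\end{equation}

\emph{Step 2: $\rho$ is almost linear.} Condition on $C$ and $\cF_k$, and expand $\rho=\sum_d\rho^{(d)}$ by Hermite degree in $L^2(\cN(0,C);\R^n)$. Only odd degrees occur, and $\rho^{(1)}(x)=Hx$ for a matrix $H$ determined by $C$ and $\cF_k$. By Mehler's formula, the average over $\xi'$ of the vector in \eqref{eq:add} is
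\[
\sum_{d\ge3}(2^{-d/2}-2^{-1/2})\rho^{(d)}(\xi).
\]
Each coefficient has square at least $1/8$. By Jensen's inequality and orthogonality, $g(x)=\rho(x)-Hx$ satisfies
\[
\E\|g(\xi)\|^2=\E\|g(\xi')\|^2\le8(1+\sqrt2)^2\Delta\le47\Delta.
\]

\emph{Step 3: removing the dependence on $C$.} Let $\E_Z$ denote integration over $Z$ alone. The matrix
\[
\widehat H=s^{-1/2}\,\E_Z\big[\rho(W_{k+1}+\sqrt sZ)Z^\top\big]
\]
is $\cF_{k+1}$-measurable, and $\widehat H-H=s^{-1/2}\E_Z[g(\xi')Z^\top]$. Bessel's inequality gives $\E\|\widehat H-H\|_F^2\le47\Delta/s$. Given $C$, the vector $\xi$ is independent of $\widehat H-H$ and has covariance at most $I_n$. Thus $\E\|(\widehat H-H)\xi\|^2\le94\Delta/a$, and
\begin{equation}\label{eq:lin}
\E\|\rho_{k+1}(\xi)-\widehat H\xi\|^2\le3\Big(\Delta+47\Delta+\frac{94\Delta}a\Big)\le\frac{426\Delta}a.
\end{equation}

\emph{Step 4: entropy.} Given $\cF_{k+1}$, the matrices $\xi\xi^\top$ and $\rho_{k+1}(\xi)\xi^\top$ have means $S_{k+1}$ and $I_n$. So $S_{k+1}^{-1}\xi$ is the best linear approximation of $\rho_{k+1}(\xi)$ in conditional mean square, and \eqref{eq:lin} remains true with $S_{k+1}^{-1}$ in place of $\widehat H$. By \eqref{eq:lsi},
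\[
\E\KL\big(p_{k+1}\,\|\,\phi(\cdot;S_{k+1})\big)\le213\Delta/a.
\]
The left-hand side equals $\E[-\log\phi(\xi;S_{k+1})]-h(\xi\mid\cF_{k+1})$, and $h(\xi\mid\cF_{k+1})\le h(\xi)$.
\end{proof}

\subsection{A small library for every set}
Call a pair $(u,C)\in\R^n\times\cS$ \emph{$\delta$-typical} if $\|u\|^2+\tr C\le(1+\delta)n$.

\begin{proposition}\label{prop:cover}
There are $\delta\in(0,1)$, $K$ and $n_0$, depending only on $\Lambda$ and $\eps$, such that the following holds for $n\ge n_0$. Let $r\ge0$ and let $T\subset\R^n$ be a Borel set with $\nu(T)\le e^{-r}$. Then there is a library $\cL_T$ with $|\cL_T|\le2^{Kn}$ such that, for every $\delta$-typical pair $(u,C)$,
\[
\cN(u,C)(T)\ge e^{-\delta n}\quad\Longrightarrow\quad R(C,\cL_T)\ge r-\eps n.
\]
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\Lambda$. We choose $\delta$ in Step~3.

\emph{Step 1: discretization.} Take a $\sqrt{\delta n}$-net of the ball of radius $2\sqrt n$, with at most $(1+4/\sqrt\delta)^n$ points. For a point $v$ of the net, let $\mathcal C_v$ be the set of $C\in\cS$ for which there is a $\delta$-typical pair $(u,C)$ with $\|u-v\|^2\le\delta n$ and $\cN(u,C)(T)\ge e^{-\delta n}$. The Cauchy--Schwarz inequality gives
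\[
\cN(u,C)(T)^2\le\cN(v,C)(T)\,\exp\big((u-v)^\top C^{-1}(u-v)\big).
\]
Therefore, with $\delta'=3\delta/a$, every $C\in\mathcal C_v$ satisfies
\begin{equation}\label{eq:center}
\cN(v,C)(T)\ge e^{-\delta'n},\qquad\|v\|^2+\tr C\le(1+5\sqrt\delta)n.
\end{equation}
Let $\mathcal C_v'\subset\mathcal C_v$ be a $1/n$-net in operator norm with at most $(3n)^{n^2}$ elements.

\emph{Step 2: mixtures over $\mathcal C_v'$ have small entropy.} Let $C$ have any distribution on $\mathcal C_v'$, let $\xi\sim\cN(0,C)$ given $C$, and let $p$ be the density of $V=v+\xi$. Let $p'$ be the mixture, with the same weights, of the laws $\cN(v,C)$ conditioned on $T$. Put $f=\log(p/\phi(\cdot;I_n))$. By \eqref{eq:center} we have $p'\le e^{\delta'n}p$. Since $p'$ is concentrated on $T$,
\[
r\le\KL(p'\|\nu)\le\delta'n+\int f\,p'.
\]
Applying Talagrand's inequality to each component, we can couple $V$ with $V'\sim p'$ so that $\E\|V-V'\|^2\le2\delta'n$. Both vectors have second moment $O(n)$. Moreover,
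\[
\nabla f(x)=x-\E[C^{-1}\mid V=x](x-v),\qquad\|\nabla f(x)\|\le\frac2a(\|x\|+\sqrt n).
\]
The mean value theorem and Cauchy--Schwarz give $\E|f(V)-f(V')|=O(\sqrt\delta\,n)$. Hence $\E f(V)\ge r-O(\sqrt\delta\,n)$. We also have $\E f(V)=-h(\xi)+\frac n2\log(2\pi)+\frac12\E\|V\|^2$, so \eqref{eq:center} yields
\begin{equation}\label{eq:ent}
\tfrac n2\log(2\pi e)-h(\xi)\ge r-O(\sqrt\delta\,n).
\end{equation}

\emph{Step 3: one matrix serves a fraction $2^{-O_\eps(n)}$ of the mixture.} Apply Lemma~\ref{lem:pin} with $k_0=\lceil1704/(a^2\eps)\rceil$, so that its error term is at most $\eps n/8$. Since $\xi$ and $S_k$ are independent given $C$,
\[
\E R(C,S_k)=\tfrac n2\log(2\pi e)-\E[-\log\phi(\xi;S_k)].
\]
Choose $\delta$ so that the error in \eqref{eq:ent} is at most $\eps n/8$. Then $\E R(C,S_k)\ge r-\eps n/4$. The variable $R(C,S_k)-r+\eps n/2$ has mean at least $\eps n/4$ and is at most $\Lambda n$, so
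\[
\P\big(R(C,S_k)\ge r-\eps n/2\big)\ge\frac\eps{4\Lambda}.
\]
The matrix $S_k\in\cS$ is a function of $(W_1,\dots,W_k)$. Given $C$, this tuple has density at most $(2/a)^{nk/2}$ with respect to $\nu^{\otimes k}$, because $\frac a2I_n\preceq C-sI_n\preceq I_n$. By Fubini's theorem, some fixed value of the tuple gives a deterministic $S\in\cS$ with
\[
\P\big(R(C,S)\ge r-\eps n/2\big)\ge\kappa:=\frac\eps{4\Lambda}\Big(\frac a2\Big)^{nk_0/2}.
\]

\emph{Step 4: greedy covering.} Apply Step~3 to the uniform distribution on $\mathcal C_v'$, remove the matrices $C$ with $R(C,S)\ge r-\eps n/2$, and repeat on the remainder. After at most $1+\kappa^{-1}n^2\log(3n)$ rounds nothing remains. Collecting the selected matrices over all $v$ gives at most $2^{Kn}$ of them.

Passing from $\mathcal C_v'$ to $\mathcal C_v$ changes $R(C,S)$ by at most $\frac1{2n}\tr S^{-1}\le\frac1{2a}$. To ensure $S\prec I_n$, replace each selected $S$ by $(1-\theta)S+\theta aI_n$. By uniform continuity of $R$ on $\cS\times\cS$, this costs at most $1$ for small $\theta>0$. For large $n$ these two losses total less than $\eps n/2$.
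\end{proof}

\section{Proofs of the main results}
We call a probability \emph{negligible} if it is at most $e^{-c_1n}$ for large $n$, where $c_1>0$ depends only on $\Lambda$ and $\eps$. The constant $c$ is chosen last, small compared with all such $c_1$. Since $\log N\le\Lambda n$, a union bound shows that $\max_i\|x^i\|>n$ has negligible probability. The training points other than $X$ are independent with law $\nu$, and independent of $(A,X,Y)$.

\subsection{Proof of Theorem~\ref{thm:one}}
Let $\cU$ be a $\theta\sqrt n$-net of the ball of radius $2\sqrt n$, with $|\cU|\le(1+4/\theta)^n$. Put $\ell(x)=\phi(x-u;S)/\phi(x;I_n)$. Since $\Sigma_S^{-1}(I_n+\Sigma_S)=S^{-1}$, the weights in \eqref{eq:gauss} at $z=(I_n+\Sigma_S)u$ are proportional to $\ell(x^i)$.

Apply \eqref{eq:conc} to $\xl$, to $X$ and to $\sqrt a\,S^{-1/2}(X-\xl)$. Outside an event of negligible probability,
\[
\|\xl\|\le2\sqrt n,\qquad\|X\|^2\ge n-\frac{\eps n}2,\qquad\|S^{-1/2}(X-\xl)\|^2\le\tr(S^{-1}C_A)+\frac{\eps n}4.
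\]
Then $\|S^{-1/2}(u-\xl)\|\le\theta\sqrt{n/a}$, while $\tr(S^{-1}C_A)\le n/a$. For $\theta$ small in terms of $\Lambda$ and $\eps$, it follows that $\|S^{-1/2}(X-u)\|^2\le\tr(S^{-1}C_A)+\eps n/2$. Thus
\[
\log\ell(X)\ge R(C_A,S)-\frac{\eps n}2\ge\log N+\frac{\eps n}2.
\]
The other training points are independent of $u$, and $\int\ell\,d\nu=1$. By Markov's inequality, their values of $\ell$ sum to at most $Ne^{\eps n/4}$, except with probability $e^{-\eps n/4}$. Their total normalized weight is then at most $e^{-\eps n/4}$. If also $\max_i\|x^i\|\le n$, the error is at most $2ne^{-\eps n/4}$. \qed

\subsection{A common step for the lower bounds}\label{sec:common}
Put $M=Ne^{-\eps n/2}$. Suppose first that $M\le1$. Since $R(C,I_n)\ge0$ on $\cS$, the library $\cL=\{(1-\theta)I_n\}$ with small $\theta>0$ has $R(C,\cL)>-\eps n/2\ge\log N-\eps n$ for all $C\in\cS$. Theorems~\ref{thm:mmse} and~\ref{thm:nn} are then trivial. We assume $M>1$ from now on.

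For a Borel set $T$ with $\nu(T)\le1/M$, let $\cL_T$ and $\delta$ be given by Proposition~\ref{prop:cover} with $r=\log M$ and with $\eps/4$ in place of $\eps$. Call $(A,Y)$ \emph{typical} if $(\xl,C_A)$ is $\delta$-typical. By \eqref{eq:post} and \eqref{eq:conc}, this fails with negligible probability. For typical $(A,Y)$, the proposition gives
\begin{equation}\label{eq:miss}
R(C_A,\cL_T)\le\log N-\eps n\quad\Longrightarrow\quad\P(X\in T\mid A,Y)\le e^{-\delta n}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mmse}}
For each input $j$, let
\[
t_j=\inf\{t\ge0:\nu(\ell_j>t)\le1/M\},\qquad T_j=\{\ell_j>t_j\}.
\]
Then $\nu(T_j)\le1/M\le\nu(\ell_j\ge t_j)$. The library $\cL=\bigcup_j\cL_{T_j}$ has the required size. Fix $A$ satisfying \eqref{eq:above} and an algorithm with $Q\le e^{cn}$ calls.

Let $\mu_j^-$ be the posterior of Definition~\ref{def:mmse} computed without the point $X$. The number of remaining points with $\ell_j(x^i)\ge t_j$ is binomial, with mean at least $(N-1)/M\ge e^{\eps n/2}/2$. By Chernoff's bound, it is at least $e^{\eps n/2}/4$ for all $j$, except with probability $2^b\exp(-e^{\eps n/2}/16)$. This is negligible for $c\le\eps/4$. Let $\Omega$ be the event that these counts hold and $\max_i\|x^i\|\le n$.

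On $\Omega$, if $X\notin T_j$, then
\[
\mu_j=(1-\lambda)\mu_j^-+\lambda\delta_X\quad\text{with}\quad0\le\lambda\le4e^{-\eps n/2}.
\]
For $t_j>0$ this follows from $\ell_j(X)\le t_j$ and the count. For $t_j=0$ we have $\ell_j(X)=0$ and $\mu_j=\mu_j^-$. The means of the two posteriors thus differ by at most $2n\lambda$. The total variation distance between $\cN(v,\eta^2I_n)$ and $\cN(v',\eta^2I_n)$ is at most $\|v-v'\|/(2\eta)$. So the laws of the answers based on $\mu_j$ and on $\mu_j^-$ are within $4e^{-\eps n/2}(1+n/\eta)$ in total variation.

Run the algorithm twice, with the same $Y$ and the same internal randomness. The real run receives answers based on $\mu_j$, and the reference run receives answers based on $\mu_j^-$. As long as the runs agree, couple their next answers optimally, conditionally on $(\cD,X,Y)$ and the past.

The reference run is independent of $X$ given $Y$. By \eqref{eq:miss}, for typical $(A,Y)$ each of its calls has $X\in T_j$ with conditional probability at most $e^{-\delta n}$. Hence the runs differ with probability at most
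\[
\P(\Omega^c)+\P\big((A,Y)\text{ is not typical}\big)+Qe^{-\delta n}+4Qe^{-\eps n/2}(1+n/\eta).
\]
By \eqref{eq:blind}, the reference run improves on Tikhonov with negligible probability. For small $c$, the sum of all these terms is at most $e^{-cn}$. \qed

\subsection{Proof of Theorem~\ref{thm:nn}}
Deleting a training point can change a network completely, so the previous coupling is unavailable. Instead, we follow the likelihood ratio that the calls assign to each point, and stop when it exceeds $M$.

\emph{Step 1: transcripts.} By conditioning on their internal randomness, we may assume that the algorithm and the network are deterministic. The \emph{transcript} is the string of all $Q(b+b')$ bits exchanged. Extend both strategies arbitrarily to all histories, and flip each input bit independently with probability $\theta=e^{-\eps n/8}$ before it enters the transcript. This changes the probability of any outcome by at most $Qb\theta$.

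Given $(A,Y,\cD)$, the probability that the transcript begins with a string $\sigma$ factors as $\alpha_\sigma(A,Y)\beta_\sigma(\cD)$. Here $\alpha_\sigma$ is a product of factors $\theta$ or $1-\theta$, one for each input bit, and $\beta_\sigma\in\{0,1\}$ records whether the output bits are those of the network. Define
\[
g_\sigma(x)=\E\,\alpha_\sigma(A,Ax+E),\qquad\bar\alpha_\sigma=\int g_\sigma\,d\nu,\qquad L_\sigma=\frac{g_\sigma}{\bar\alpha_\sigma},\qquad T_\sigma=\{L_\sigma>M\}.
\]
None of these depends on $\cD$. Since $\int L_\sigma\,d\nu=1$, we have $\nu(T_\sigma)\le1/M$. For the empty string, $L_\sigma=1<M$. An output bit leaves $L_\sigma$ unchanged. An input bit does not increase $g_\sigma$ and multiplies $\bar\alpha_\sigma$ by at least $\theta$, so it multiplies $L_\sigma$ by at most $1/\theta$.

\emph{Step 2: decoupling.} Let $\mathcal E$ be the event that the output improves on Tikhonov or that $X\in T_\sigma$ for some prefix $\sigma$ of the transcript. We compare the real experiment with a \emph{decoupled} one, in which $X\sim\nu$ is independent of $\cD$.

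For a complete transcript $\tau$, define $F_\tau:\R^n\to[0,M/\theta]$ as follows. If some prefix $\sigma$ of $\tau$ has $x\in T_\sigma$, take the shortest one and set $F_\tau(x)=L_\sigma(x)$. Otherwise set
\[
F_\tau(x)=\bar\alpha_\tau^{-1}\,\E\Big[\alpha_\tau(A,Ax+E)\,\mathbf 1\big\{\|\widehat x(A,Ax+E,\tau)-x\|^2\le\tr C_A-\eps n\big\}\Big],
\]
which is at most $L_\tau(x)\le M$. The prefixes of $\tau$ give at most $Qb+1$ distinct functions $L_\sigma$, and $F_\tau$ is bounded by their sum. Therefore
\[
\int F_\tau\,d\nu\le Qb+1,\qquad\int F_\tau^2\,d\nu\le(Qb+1)M/\theta.
\]

The weights $\bar\alpha_\tau\beta_\tau(\cD)$ form the law of the transcript in the decoupled experiment given $\cD$. In particular, their sum over the completions of $\sigma$ is $\bar\alpha_\sigma\beta_\sigma(\cD)$. Splitting $\mathcal E$ according to the first prefix with $x\in T_\sigma$, if there is one, we obtain in both experiments
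\[
\P(\mathcal E\mid\cD,X=x)=\sum_\tau\bar\alpha_\tau\beta_\tau(\cD)F_\tau(x).
\]
The real experiment integrates this against $\mu^N$, and the decoupled one against $\nu$. Hence
\[
\P_{\rm real}(\mathcal E)-\P_{\rm dec}(\mathcal E)\le\E\max_\tau\Big(\int F_\tau\,d\mu^N-\int F_\tau\,d\nu\Big).
\]
For $J$ fixed functions with values in $[0,B_0]$ and second moments at most $v_0$, Bernstein's inequality bounds such an expected maximum by $\sqrt{2v_0\log J/N}+B_0\log J/N$; see \cite[Corollary~2.6 and Theorem~2.10]{BLM}. Here $B_0/N=e^{-3\eps n/8}$, $v_0\le2e^{cn}B_0$ and $\log J\le2e^{cn}$. The difference is thus negligible for $c\le\eps/16$.

\emph{Step 3: the decoupled experiment.} Given $(A,Y)$, the signal is now independent of $\cD$ and the transcript, and \eqref{eq:post} still holds. By \eqref{eq:blind}, improvement on Tikhonov has negligible probability.

Fix $\cD$. The output bits are then determined by the input bits, so at most $2^{Qb+1}$ prefixes ending in an input bit can occur. Let $\cL(\cD)$ be the union of their libraries $\cL_{T_\sigma}$. After increasing $K$, it has at most $2^{Qb+Kn}$ elements. Since $A$ is independent of $\cD$,
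\[
\P\big(R(C_A,\cL(\cD))>\log N-\eps n\big)\le\Pi(Qb+Kn,\ \log N-\eps n).
\]
Outside this event, and for typical $(A,Y)$, \eqref{eq:miss} shows that $X$ lies in one of the sets $T_\sigma$ along the transcript with conditional probability at most $Qb\,e^{-\delta n}$. This bounds $\P_{\rm dec}(\mathcal E)$. Adding the errors from Steps~1 and~2 and taking $c$ small completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
The upper bound is Theorem~\ref{thm:nn} in case (ii). In case (i) it follows by conditioning on $A$ in Theorem~\ref{thm:mmse}.

For the lower bound, take any library with $|\cL|\le2^{b-Kn}$. Call the Gaussian denoiser with input $(S,u)\in\cL\times\cU$, where $S$ maximizes $R(C_A,S)$ and $u$ is nearest to $\xl$. Whenever $R(C_A,\cL)>\log N+\eps n$, Theorem~\ref{thm:one} applies. Adding the output noise in case (i), or rounding the output to $n^2$ bits in case (ii), leaves an error of at most $1$ except with negligible probability. This improves on Tikhonov because $\tr C_A-\eps n\ge an/2$. \qed

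\subsection{Proof of Theorem~\ref{thm:haar}}
Put $\bar c=\tr C_A/n\in[a,1]$.

(i) The hypothesis forces $\bar c<1$, and $R(C_A,\bar cI_n)=\Rw$. Apply Theorem~\ref{thm:one} with $S=\bar cI_n$.

(ii) Fix $S\in\cS$ and write $S^{-1}=\bar c^{-1}I_n+V$. The number $\bar c^{-1}$ and the eigenvalues of $S^{-1}$ lie in $[1,1/a]$, where the second derivative of the logarithm is at most $-a^2$. Hence
\[
\log\det S^{-1}\le-n\log\bar c+\bar c\tr V-\frac{a^2}2\|V\|_F^2.
\]
Since $\tr(S^{-1}C_A)=n+\tr(VC_A)$, we get
\begin{equation}\label{eq:taylor}
2\big(R(C_A,S)-\Rw\big)\le\tr\big(V(\bar cI_n-C_A)\big)-\frac{a^2}2\|V\|_F^2.
\end{equation}
We have $C_A=U^\top C_0U$ with $U=\operatorname{diag}(U_i)$ and a fixed $C_0\in\cS$, and $\E C_A=\bar cI_n$. The trace in \eqref{eq:taylor} therefore has mean zero and is $2\|V\|_F$-Lipschitz in $U$ for the Frobenius norm. By \cite[Theorem~5.17]{Mec}, an $L$-Lipschitz function on a product of copies of $SO(w)$, with this metric and Haar measure, exceeds its mean by $t$ with probability at most $\exp(-(w-2)t^2/(24L^2))$.

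For $w\ge3$ and $z>0$, the trace is thus at most $\|V\|_F\sqrt{288z/w}$ with probability at least $1-e^{-z}$. Maximizing \eqref{eq:taylor} over $\|V\|_F$ gives $R(C_A,S)\le\Rw+72z/(a^2w)$. By a union bound, every nonempty library satisfies
\begin{equation}\label{eq:libbound}
\P\Big(R(C_A,\cL)>\Rw+\frac{72(\log|\cL|+n)}{a^2w}\Big)\le e^{-n}.
\end{equation}
Let $K'$ be the constant of Theorems~\ref{thm:mmse} and~\ref{thm:nn} for $\eps/2$, and suppose $|\cL|\le2^{cnw+K'n}$. The excess over $\Rw$ in \eqref{eq:libbound} is at most
\[
\frac{72}{a^2}\Big(c+\frac{K'+1}w\Big)n\le\frac{\eps n}2,
\]
provided $c$ is small and $w\ge K$ with $K$ large. Therefore $\Pi(cnw+K'n,\log N-\eps n/2)\le e^{-n}$. Both claims follow from Theorems~\ref{thm:mmse} and~\ref{thm:nn} with $\eps/2$.

(iii) Let $\theta=a\eps/2$. Take a $\theta$-net of $\{S:aI_w\preceq S\prec I_w\}$ in operator norm with at most $(1+2/\theta)^{w^2}$ elements. It is also a net of the closure of this set. Let $\cL$ consist of all block diagonal matrices with blocks in the net, so that $\log|\cL|\le nw\log(1+2/\theta)$. Some $S\in\cL$ has $\|S-C_A\|\le\theta$. Then
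\[
|\log\det S-\log\det C_A|\le\frac{\theta n}a,\qquad|\tr(S^{-1}C_A)-n|\le\frac{\theta n}a,
\]
so $R(C_A,S)\ge\Rb-\eps n/2$. Apply Theorem~\ref{thm:one} with $\eps/2$. \qed

\section{Conclusions and future work}
The thesis of \cite{WFGH} holds as an impossibility theorem. There are inverse problems that one physics-aware call solves, and on which no MMSE denoiser with an image-sized input improves on Tikhonov regularization in subexponentially many calls. In our model, the best use of any input budget is to transmit a quantized Gaussian covariance.

One hard family of priors suffices to rule out a universal denoiser. The optimality of Gaussian training noise, however, is proved only for Gaussian training sets and bounded signal-to-noise ratio, and other populations remain open. For arbitrary networks we bound the total input, which forces only linearly many calls at fixed precision. This is tight for networks with memory, which can accumulate the input of Theorem~\ref{thm:haar}(iii) over $O(n)$ calls. We do not know whether memoryless networks need exponentially many.

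\begin{thebibliography}{99}\small
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem{BMS} J.~Balogh, R.~Morris, W.~Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.
\bibitem{Bar} A.~R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.}, 14, 1986.
\bibitem{BBBM} G.~Biroli, T.~Bonnaire, V.~de Bortoli, M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.}, 15, 2024.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BH} J.~Bruna, J.~Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
\bibitem{GN} Y.~Geng, C.~Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
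\bibitem{Gro} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem{GJPPX} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, Z.~Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
\bibitem{HDMK} Y.~Hu, M.~Delbracio, P.~Milanfar, U.~S. Kamilov. A restoration network as an implicit prior. \emph{ICLR}, 2024.
\bibitem{HKG} H.~Hunt, M.~Kamb, S.~Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
\bibitem{Lap} A.~Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{LM} B.~Laurent, P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{EPS} A.~Mammadov et al. Exact posterior score estimation for solving linear inverse problems. arXiv:2606.17048, 2026.
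\bibitem{Mec} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MKLS} N.~Merhav, G.~Kaplan, A.~Lapidoth, S.~Shamai. On information rates for mismatched decoders. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.}, 57, 1998.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem{NDPW} M.~H. Nguyen, Q.~B. Do, E.~Pauwels, P.~Weiss. An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334, 2026.
\bibitem{PTW} R.~Panigrahy, K.~Talwar, U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{PW} Y.~Polyanskiy, Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
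\bibitem{ST} D.~Saxton, A.~Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{RAM} M.~Terris, S.~Hurault, M.~Song, J.~Tachella. Reconstruct Anything Model: a lightweight general model for computational imaging. arXiv:2503.08915, 2025.
\bibitem{TMV} D.~Thaker, L.~E. MacDonald, R.~Vidal. ANaLOG: anisotropic native-latent operator guidance for solving inverse problems. arXiv:2609.31933, 2026.
\bibitem{VBW} S.~V. Venkatakrishnan, C.~A. Bouman, B.~Wohlberg. Plug-and-play priors for model based reconstruction. \emph{IEEE GlobalSIP}, 2013.
\bibitem{WFGH} T.~Wolf, J.~Fadili, J.~Guo, R.~Y. He. Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.
\bibitem{XP} Z.~Xun, E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
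\end{thebibliography}
\end{document}
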